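# Federated Learning Beyond Radio Range: Round Complexity with Packet Errors and Spatially Correlated Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—In wireless federated learning (FL), scheduling users with good channels is fast, but it biases the model when data depend on location. Under Rayleigh fading, the usual correction has a cost exponential in the normalized inverse signal-to-noise ratio $\lambda$ at the cell edge. We determine when any algorithm can avoid this cost. We consider non-convex losses of bounded dissimilarity in a dense cell, where each scheduled user is a fresh draw and the mean gradient varies over space with bounded norm under a known correlation kernel. One index governs the dependence of the minimax number of rounds on the network, even if a packet may carry an entire loss function. For gradient uploads, in a stated parameter range, our bounds match up to universal constants. For regular spatial spectra, the number of rounds is polynomial in $\lambda$ at every fixed accuracy if and only if the Paley–Wiener integral of the spectrum diverges. We find the exact degree and attain it with good-channel users and signed aggregation weights. For growing cells and subexponentially growing heterogeneity bounds, we obtain the exact exponential rate in closed form. Finally, one algorithm is polynomial for all analytic kernels without knowing the kernel, whereas not knowing which of two polynomially learnable kernels holds can cost exponentially many rounds.**

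***Index Terms*—Federated learning, wireless networks, packet error rate, client selection, spatial correlation, lower bounds**

## I. Introduction

In federated learning (FL), a base station (BS) trains a model from updates that users compute on their own data [2], [3]. Over a wireless uplink some updates are lost, mostly those of distant users [4]. If distant and nearby users hold different data, the average of the received updates optimizes the wrong objective.

The standard remedy divides each received update by its success probability [5]. Zheng *et al.* [1] analyze FedProx with this correction. Their convergence condition involves $1/(1-q_{\max})$, where $q_{\max}$ is the largest packet error rate. In their channel model, this factor is exponential in the inverse signal-to-noise ratio (SNR) at the cell edge. They therefore favor good channels early in training and return to unbiased selection later. Their experiments show that the right time to return depends on the correlation between data and location.

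This leaves a basic question open. *When data depend on location, must the BS pay for the weak links in order to learn the model of the whole cell?*

Work on uneven participation uses stale updates [6], handles general availability patterns [7], [8], or assigns costs to selection strategies [9]. In particular, [6] gives a lower bound driven by rarely available clients. These analyses do not exploit the spatial structure of the data. We show that the dependence on location which creates the bias can also be used to remove it, and we determine the cost of doing so.

The closest earlier work lies outside FL. The duality between linear estimators and least favorable functions goes back to optimal design [12], [13] and optimal recovery [14]. It is used for treatment effects with limited overlap in [15], and kernel classes without overlap are studied in [16]. Stable extrapolation of analytic functions is treated in [17] and, for one-dimensional functions seen through a decaying window, in [18]. The Paley–Wiener integral is the classical criterion for perfect prediction of a stationary process [19]. These works concern a single estimation problem. We use their ideas to study adaptive scheduling and non-convex training over lossy links. Our contributions, all for the model of Section II, are the following.

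- We define an index $A$ of the channel and the kernel, and show that the minimax number of rounds scales as $A^2$. For gradient uploads we determine it up to universal constants, in the range stated in Theorem 1.
- At low SNR we prove a dichotomy for regular spectra. Either the cost is $\Theta(\lambda^{2k})$ for an explicit integer $k$, or it is exponential at all high accuracies. In the first case, $k+1$ rings of good-channel users suffice (Theorem 2).
- In large cells, under the scaling of Theorem 3, the cost is $(1-q_{\max})^{-\gamma+o(1)}$ with $\gamma=2\theta/\sinh 2\theta$. Here $\sqrt2\sinh\theta$ is the ratio of a correlation length to the radio range.
- Polynomial cost is possible without knowing the kernel if it is analytic. This cannot be extended to all kernels that are individually polynomial (Theorem 4).

Section II describes the system. Section III gives the algorithm and the general bounds, Section IV evaluates them, and Section V treats unknown kernels. Section VI concludes.

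## II. System Description

### A. System Model

Users are spread uniformly over the cell $\mathcal D=\{u\in\mathbb R^2:|u|\le R\}$, with the BS at the origin. In each round the BS schedules $K$ users at locations of its choice. The downlink is reliable, and erroneous uplink packets are dropped.

We take the packet error model of [1], with Rayleigh fading, free-space path loss and a fixed transmit power. A packet sent from $u$ then arrives, independently of everything else, with probability

$$s(u)=e^{-|u|^2/\rho^2}. \tag{1}$$

The *radio range* $\rho$ is the distance at which the average SNR equals the waterfall threshold. We set $\lambda=R^2/\rho^2$. Thus $\lambda$ is the threshold divided by the cell-edge SNR, and $1/(1-q_{\max})=e^\lambda$.

We work in the cross-device limit of many users. A user scheduled at $u$ has a differentiable loss $F:\mathbb R^d\to\mathbb R$, drawn afresh from an unknown law that depends on $u$. Its mean is $f_u=\mathbb E_u F$, and the global loss $f$ is the average of $f_u$ over $\mathcal D$. Gradients are assumed to commute with both averages. A model $w$ is *$\epsilon$-stationary* if $\|\nabla f(w)\|^2\le\epsilon$.

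### B. Heterogeneity and Spatial Correlation

A *kernel* is a function $\kappa(u)=\int e^{i\langle\omega,u\rangle}\sigma(d\omega)$, where the *spectrum* $\sigma$ is a rotation-invariant probability measure on $\mathbb R^2$. If $\sigma$ has a density, we write it as $S(|\omega|)$. The reproducing kernel Hilbert space $\mathcal H$ of $\kappa$ consists of the real functions

$$h(u)=\int e^{i\langle\omega,u\rangle}a(\omega)\,\sigma(d\omega),\qquad \|h\|_\kappa=\|a\|_{L^2(\sigma)}. \tag{2}$$

**Definition 1.** *(Spatial variation) For $g:\mathcal D\to\mathbb R$, let $|g|_\kappa$ be the infimum of $\|h\|_\kappa$ over all $h\in\mathcal H$ such that $g-h$ is constant on $\mathcal D$.*

We write $\bar g$ for the average of $g$ over $\mathcal D$. Since $|h(u)|\le\|h\|_\kappa$, we have $|g(u)-\bar g|\le2|g|_\kappa$. Let $\Gamma(w)=\max\{\sqrt\epsilon,\|\nabla f(w)\|\}$.

**Assumption 1.** *(Bounded dissimilarity) For some $B\ge1$ and all $u,w$, $\ \mathbb E_u\|\nabla F(w)\|^2\le B^2\Gamma(w)^2$.*

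**Assumption 2.** *(Regularity) The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 3.** *(Spatial correlation) For every $w$ and every unit vector $z$, the function $g(u)=\langle z,\nabla f_u(w)\rangle$ satisfies $|g|_\kappa\le H\,\Gamma(w)$.*

Assumption 1 is the dissimilarity condition of [1], [3], imposed at each location. Assumption 3 constrains only the means, so neighboring users may still differ widely.

For example, suppose that label $c$ has local frequency $p_c(u)$ and a loss with gradient norm at most $G_0$. Then Assumption 3 holds with $H=G_0\sum_c|p_c|_\kappa/\sqrt\epsilon$. Higher accuracy thus corresponds to larger $H$.

### C. Algorithms and Round Complexity

In round $t=0,\dots,T-1$, an algorithm chooses a model $w^{(t)}$ and $K$ locations. It may use randomness and everything received so far. At the end it chooses $w^{(T)}$. Except in Section V, it knows $\kappa$ and all parameters.

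A *gradient packet* contains $\nabla F(w^{(t)})$. A *full packet* contains the function $F$ itself. Lower bounds for full packets therefore cover every local solver, compression method and loss report.

An algorithm *reaches* stationarity if some $w^{(t)}$ with $t\le T$ is $\epsilon$-stationary, as in [10]. It *returns* a stationary model if $w^{(T)}$ is $\epsilon$-stationary. Let $T_{\rm g}$ be the least $T$ such that, in every dimension, some algorithm with gradient packets reaches stationarity with probability at least $2/3$ on every instance satisfying Assumptions 1–3. Define $T_{\rm f}\le T_{\rm g}$ in the same way for full packets.

## III. Convergence Analysis and Round Complexity

The results of this section hold for any continuous $s:\mathcal D\to(0,1]$.

### A. Signed Aggregation under Packet Errors

A spatial profile is hard to detect if its cell average is large while it is small wherever packets get through. The following index measures this.

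**Definition 2.** *(Extrapolation index) Let $\mathcal G_H=\{g:\bar g=1,\ |g|_\kappa\le H\}$ and $\|g\|_s=\max_{u\in\mathcal D}\sqrt{s(u)}\,|g(u)|$. Then*

$$A=A(H)=\Big(\inf_{g\in\mathcal G_H}\|g\|_s\Big)^{-1}. \tag{3}$$

Under (1), we have $1\le A^2\le e^\lambda$.

For a finite signed measure $\nu$ on $\mathcal D$, write $\nu(g)=\int g\,d\nu$. We call $\nu$ *$H$-admissible* if $\nu(g)\ge1$ for all $g\in\mathcal G_H$. Its *cost* is $W=\int s^{-1/2}\,d|\nu|$, and its *mass* is $M=\nu(1)$.

**Lemma 1.** *The least cost of an $H$-admissible measure is $A(H)$. Every $H$-admissible measure satisfies $1\le M\le W$ and*

$$|\nu(g)-M\bar g|\le M-1\qquad\text{whenever } |g|_\kappa\le H. \tag{4}$$

*Proof.* Admissibility gives $1\le\nu(g)\le W\|g\|_s$ on $\mathcal G_H$, so $W\ge A$. Conversely, the convex set $\mathcal G_H\subset C(\mathcal D)$ is disjoint from the open ball $\{\|g\|_s<1/A\}$. By the Hahn–Banach and Riesz theorems, some measure has supremum $1$ on this ball and is at least $1$ on $\mathcal G_H$. Its dual norm, which is its cost, equals $A$.

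Since $1\in\mathcal G_H$ and $s\le1$, we have $1\le M\le W$. Admissibility applied to the two functions $1\pm(g-\bar g)$ gives (4). □

Algorithm 1 turns a measure into a selection and aggregation rule. We write $\operatorname{sgn}=d\nu/d|\nu|\in\{-1,1\}$, and $Z_i\in\{0,1\}$ indicates whether packet $i$ arrives.

**Algorithm 1: FL with signed aggregation**

> **Initialize:** measure $\nu$ of cost $W$, step size $\alpha$, $w^{(0)}=0$.
>
> **for** $t=0,\dots,T-1$ **do**
> 1. The BS draws $u_1,\dots,u_K$ independently from the law $s^{-1/2}|\nu|/W$.
> 2. A user at each $u_i$ receives $w^{(t)}$ and uploads $\nabla F_i(w^{(t)})$.
> 3. The BS sets $w^{(t+1)}=w^{(t)}-\alpha G^{(t)}$, where
> $$G^{(t)}=\frac WK\sum_{i=1}^K\frac{Z_i\operatorname{sgn}(u_i)}{\sqrt{s(u_i)}}\,\nabla F_i(w^{(t)}).$$
>
> **end**

The uniform law on $\mathcal D$ is always admissible. It gives the inverse-probability correction of [1], [5], with cost $2(e^{\lambda/2}-1)/\lambda$ under (1). When $H=0$, the point mass at the BS is admissible, which is best-channel selection.

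### B. Convergence under Unreliable Uplinks

**Lemma 2.** *Let Assumptions 1–3 hold and set $V=W^2(4+B^2/K)$.*

*(a) If $\nu$ is $H$-admissible, $\alpha=1/(LV)$ and $T\ge6VL\Delta/\epsilon$, then Algorithm 1 reaches stationarity with probability at least $2/3$.*

*(b) If $\nu$ is $2H$-admissible, $\alpha=1/(16LV)$ and $T\ge171VL\Delta/\epsilon$, then a uniformly chosen model among $w^{(0)},\dots,w^{(T-1)}$ is $\epsilon$-stationary with probability at least $2/3$.*

*Proof.* Condition on the current model $w$. Write $x=\|\nabla f(w)\|$, $\Gamma=\Gamma(w)$, and $w^+$ for the next model. The mean of $G$ is $v=\int\nabla f_u(w)\,\nu(du)$.

Applying (4) to $\langle z,\nabla f_u(w)\rangle/\Gamma$ for all unit vectors $z$ gives $\|v-M\nabla f(w)\|\le(M-1)\Gamma$. Hence $\|v\|\le2W\Gamma$. Moreover, $G$ is an average of $K$ independent terms, each with second moment at most $W^2B^2\Gamma^2$. Thus $\mathbb E\|G\|^2\le V\Gamma^2$, and

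$$\mathbb Ef(w^+)\le f(w)-\alpha\langle v,\nabla f(w)\rangle+\tfrac12L\alpha^2V\Gamma^2. \tag{5}$$

(a) If $x^2>\epsilon$, the function $\langle\nabla f(w),\nabla f_u(w)\rangle/x^2$ belongs to $\mathcal G_H$. Therefore $\langle v,\nabla f(w)\rangle\ge x^2$, and (5) gives an expected decrease of at least $\alpha\epsilon/2$. Summing up to the first stationary time $t^*$ yields $T\,\mathbb P(t^*>T)\,\alpha\epsilon/2\le\Delta$. Hence $\mathbb P(t^*>T)\le1/3$.

(b) Now (4) gives $\|v-M\nabla f(w)\|\le M\Gamma/2$, so $\langle v,\nabla f(w)\rangle\ge M(x^2-x\Gamma/2)$. By (5), the expected change of $f$ is at most $-15\alpha M\epsilon/32$ if $x^2>\epsilon$, and at most $3\alpha M\epsilon/32$ otherwise. Let $p$ be the failure probability of the chosen model. Summing over rounds gives $T\alpha M\epsilon(18p-3)/32\le\Delta$, so $p\le1/3$. □

**Remark 1.** *FedProx updates can replace gradients if each user loss is $L$-smooth. Let a user upload $y=\mu(w-\mathrm{prox}_{F/\mu}(w))$ with $\mu\ge4LWB$. Then $\|y-\nabla F(w)\|\le(L/\mu)\|y\|\le(2L/\mu)\|\nabla F(w)\|$. The mean of $G$ moves by at most $\Gamma/2$, and $\mathbb E\|G\|^2\le4V\Gamma^2$. Part (a) then holds with $\alpha=1/(8LV)$ and sixteen times as many rounds.*

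### C. Matching Lower Bounds

Every profile in $\mathcal G_H$ that is not too large produces a hard learning problem.

**Lemma 3.** *There are universal constants $c,C_0>0$ with the following property. If $L\Delta/\epsilon\ge C_0$, $g\in\mathcal G_H$ and $B\ge4+2\max_{\mathcal D}|g|$, then*

$$T_{\rm f}\ge\frac{B^2}{32K\|g\|_s^2},\qquad T_{\rm g}\ge c\,\frac{B^2}{K\|g\|_s^2}\,\frac{L\Delta}{\epsilon}.$$

*The first bound holds even if all user losses are $L$-smooth, strongly convex quadratics.*

The proof is in Appendix A. Since $\max|g|\le1+2H$ on $\mathcal G_H$, Lemmas 1–3 give the following theorem.

**Theorem 1.** *(Round complexity) Suppose that*

$$B\ge6+4H\qquad\text{and}\qquad L\Delta/\epsilon\ge C_0. \tag{6}$$

*Then, for every kernel and every $K$,*

$$\frac{A^2B^2}{32K}\le T_{\rm f}\le T_{\rm g}\le\Big\lceil6A^2\Big(4+\frac{B^2}{K}\Big)\frac{L\Delta}{\epsilon}\Big\rceil. \tag{7}$$

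*If also $K\le B^2$, then, with universal constants,*

$$T_{\rm g}=\Theta\Big(A^2\,\frac{B^2L\Delta}{K\epsilon}\Big). \tag{8}$$

**Remark 2.** *The upper bound does not need (6). The lower bounds also apply to returning a stationary model. By Lemma 2(b), so does the upper bound, with $A(2H)$ in place of $A(H)$ and a larger constant.*

## IV. User Selection at Low SNR and in Large Cells

We now evaluate the index for the channel (1).

### A. Low SNR

We normalize $R=1$ and let $\lambda\to\infty$. Write $\hat\nu(\omega)=\int e^{i\langle\omega,u\rangle}\nu(du)$. The uniform law on the cell has transform $\varphi(\omega)=2J_1(|\omega|)/|\omega|$, where $J_n$ is the Bessel function. By (2), every $\nu$ of mass one satisfies

$$|\nu(g)-\bar g|\le|g|_\kappa\,\|\hat\nu-\varphi\|_{L^2(\sigma)}. \tag{9}$$

A few small rings around the BS can imitate any polynomial in $|\omega|^2$.

**Lemma 4.** *Let $P$ be a real polynomial of degree at most $k$ with $P(0)=1$. For $0<\tau\le1/(k+1)$, there is a measure $\nu$ of mass one on the rings $|u|^2=0,\tau,\dots,k\tau$ such that*

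$$|\nu|(\mathcal D)\le C_P\tau^{-k},\qquad|\hat\nu(\omega)-P(|\omega|^2)|\le C_P\,\tau\,(1+|\omega|)^{2k+2},$$

*where $C_P$ does not depend on $\tau$.*

*Proof.* The uniform law on the ring $|u|^2=y$ has transform $b_\omega(y)=J_0(|\omega|\sqrt y)$. With $x=|\omega|\sqrt y$, its $n$-th derivative in $y$ is $(-|\omega|^2/4)^n(2/x)^nJ_n(x)$. Since $|J_n(x)|\le(x/2)^n/n!$ [24],

$$b_\omega^{(n)}(0)=\frac{(-|\omega|^2/4)^n}{n!},\qquad|b_\omega^{(n)}(y)|\le\frac{(|\omega|^2/4)^n}{n!}. \tag{10}$$

Hence $P(|\omega|^2)=\sum_{n\le k}p_nb_\omega^{(n)}(0)$ for constants $p_n$ with $p_0=1$. Replace each derivative by its forward difference quotient with step $\tau$. The result is the transform of a combination of the stated rings, with mass one and total variation $O(\tau^{-k})$. The $n$-th quotient differs from the derivative by at most $n\tau\sup_y|b_\omega^{(n+1)}(y)|$, and (10) completes the proof. □

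When all moments $m_j=\int|\omega|^{2j}d\sigma$ are finite, define

$$\beta_k=\min\big\{\|\varphi-P(|\omega|^2)\|_{L^2(\sigma)}:\ \deg P\le k,\ P(0)=1\big\}.$$

We also recall Carleman's condition,

$$\sum_{j\ge1}m_j^{-1/(2j)}=\infty. \tag{11}$$

We call a spectrum *regular* if it has a positive nonincreasing density $S$ and $\ln(1/S(e^x))$ is convex for large $x$.

**Theorem 2.** *(Polynomial or exponential cost) Let $R=1$. Fix the kernel, $K$, and parameters satisfying (6). Let $T^*$ be either $T_{\rm f}$ or $T_{\rm g}$, and let $\lambda\to\infty$. Implied constants may depend on everything except $\lambda$.*

*(a) If all moments are finite and $k=\min\{j\ge0:H\beta_j<1\}$ exists, then*

$$T^*=\Theta(\lambda^{2k}).$$

*Algorithm 1 attains this order using $k+1$ rings on which $s\ge1/e$. Under (11), such a $k$ exists for every $H$.*

*(b) Suppose that the spectrum has a positive nonincreasing density with*

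$$\int_1^\infty\frac{\ln(1/S(t))}{t^2}\,dt<\infty. \tag{12}$$

*Then for every $r\in(0,1)$ there is an $H_0$ such that $T^*=\Omega(e^{r^2\lambda})$ whenever $H\ge H_0$.*

*(c) For a regular spectrum, $T^*$ is polynomial in $\lambda$ for every $H$ if and only if the Paley–Wiener integral in (12) diverges.*

The proof is in Appendix B. Gaussian, rational quadratic and band-limited kernels satisfy (11). Matérn kernels, including the exponential kernel, satisfy (12). For the latter, no algorithm improves the exponent of the factor $e^\lambda$ in the limit of high accuracy.

**Remark 3.** *The degree can be small. For $\kappa(u)=e^{-|u|^2/(2\ell^2)}$, we have $m_j=(2/\ell^2)^jj!$. Taylor expansion of $\varphi=\int_0^1b_\omega(y)\,dy$ with (10) gives $\beta_k\le\ell^{-2k-2}/(k+2)!$. Hence $k=O(\ln H/\ln\ln H)$ for fixed $\ell$.*

**Remark 4.** *Negative weights are essential to Algorithm 1. If $S>0$, then $\mathcal H$ is dense in $C(\mathcal D)$. So for any $r<1$ and large $H$, some $g\in\mathcal G_H$ is nonpositive on $|u|\le r$. A nonnegative admissible measure must put mass at least $1/\max g$ outside that disc, which forces $W^2=\Omega(e^{r^2\lambda})$.*

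### B. Large Cells

We next fix the transmit power and let the cell grow. The norm $\|\cdot\|_\kappa$ aggregates variation over area, so order $R$ is the natural size of a field that varies with unit amplitude across the cell. This explains the scaling of $H$ below.

**Theorem 3.** *(Exact exponent) Fix $\rho$, $K$ and $L\Delta/\epsilon\ge C_0$. Fix a kernel with a continuous positive spectral density for which the limit*

$$\ell^2=\lim_{t\to\infty}\frac{2\ln(1/S(t))}{t^2}\in[0,\infty]$$

*exists. Let $R\to\infty$ with $B\to\infty$, $H/R\to\infty$ and $\ln(BH)=o(R^2)$. Then both $T_{\rm f}$ and $T_{\rm g}$ equal*

$$\Big(\frac1{1-q_{\max}}\Big)^{\gamma+o(1)},\qquad\gamma=\frac{2\theta}{\sinh2\theta},\qquad\sinh\theta=\frac{\ell}{\sqrt2\,\rho}, \tag{13}$$

*where $\gamma=1$ for $\ell=0$ and $\gamma=0$ for $\ell=\infty$. The same holds for returning a stationary model.*

The proof is in Appendix C. For a Gaussian kernel, $\ell$ is the usual correlation length. Table I evaluates (13).

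**TABLE I. Exponent of $1/(1-q_{\max})$ in Large Cells**

| $\ell/\rho$ | 0 | 1 | 3 | 10 | $\infty$ |
|---|---|---|---|---|---|
| $\gamma$ | 1 | 0.760 | 0.301 | 0.053 | 0 |

## V. Unknown Spatial Correlation

The selection rule of [1] has a shape parameter whose best value depends on the correlation between data and location. We now ask whether knowledge of this correlation is necessary. We consider returning a model, because an algorithm that only needs to reach one can interleave runs for several kernels.

We call a kernel *analytic* if $\int e^{b|\omega|}d\sigma<\infty$ for some $b>0$.

**Theorem 4.** *(Price of not knowing the kernel) Let $R=1$ and $\lambda\ge1$.*

*(a) There is one algorithm with gradient packets, given the horizon $T$ but neither $\kappa$ nor $H$, with the following property. For every analytic kernel and every $H$, it returns a stationary model with probability at least $2/3$ whenever $T\ge C\lambda^C$. Here $C$ depends on the kernel and the parameters, but not on $\lambda$.*

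*(b) For every $r\in(0,1)$, there are two kernels satisfying (11) and fixed values of $H,B,L,\Delta,\epsilon$ with the following property. For either kernel alone, polynomially many rounds in $\lambda$ suffice to return a stationary model with probability at least $2/3$. Any algorithm that does so for both needs at least $e^{r^2\lambda}/(3K)$ rounds, even with full packets.*

*Proof.* (a) By Bernstein's weighted approximation theorem [20], every bounded continuous function on $\mathbb R$ is a limit of polynomials in the supremum norm with weight $e^{-|x|/j}$. We take even parts and adjust constant terms. This gives polynomials $P_j$, of some degrees $k_j$, with $P_j(0)=1$ and

$$|\varphi(\omega)-P_j(|\omega|^2)|\le e^{|\omega|/j}/j.$$

Apply Lemma 4 with $\tau=\tau_j/\lambda$ for a sufficiently small constant $\tau_j$. We obtain measures $\nu_j$ of mass one and cost at most $C_j\lambda^{k_j}$, with $|\hat\nu_j-\varphi|\le2e^{|\omega|/j}/j$. None of this depends on $\kappa$ or $H$.

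For an analytic kernel, $\|\hat\nu_j-\varphi\|_{L^2(\sigma)}\to0$. By (9), the measure $2\nu_j$ is therefore $2H$-admissible for all $j\ge j_0$, where $j_0$ does not depend on $\lambda$. The algorithm runs Lemma 2(b) with $2\nu_j$, for the largest $j\le T$ whose round bound is at most $T$. This $j$ is at least $j_0$ once $T\ge C\lambda^C$.

(b) We adapt Mandelbrojt's idea of splitting a smooth function into two quasi-analytic ones [23]. Let $\sigma$ have density proportional to $e^{-\sqrt{|\omega|}}$. The construction in Appendix B gives an $h\in\mathcal H$ that vanishes on $|u|\le r$ and has $\bar h=3$.

Set $t_0=0$ and $t_1=1$. For $j\ge1$, choose an integer $t_{j+1}>2t_j$ such that $\int_{|\omega|\ge t_{j+1}}|\omega|^{4t_j}d\sigma\le1$. Let $\sigma_1$ and $\sigma_2$ be the normalized restrictions of $\sigma$ to the annuli $t_j\le|\omega|<t_{j+1}$ with $j$ odd and even, respectively.

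If $\sigma_i$ omits annulus $j\ge1$, its moments satisfy $m_n\le C't_j^{2n}$ for $t_j<n\le2t_j$, with a fixed $C'\ge1$. These terms contribute at least $1/C'$ to (11). So both spectra satisfy (11). Theorem 2(a) and Remark 2 then give the polynomial bounds.

Splitting (2) over the annuli gives $h=h_1+h_2$, with $h_i$ in the space of $\sigma_i$. In dimension one, consider the two instances with deterministic losses

$$\tfrac L2w^2+\sqrt\epsilon\,h_1(u)\,w\qquad\text{and}\qquad\tfrac L2w^2-\sqrt\epsilon\,h_2(u)\,w.$$

Let $H$ bound the norms of $h_1$ and $h_2$, and take $B=6+4H$ and $L\Delta/\epsilon\ge C_0+H^2$. Each instance then satisfies Assumptions 1–3 for its own kernel.

The two global gradients differ by $3\sqrt\epsilon$ everywhere, so no model is stationary for both. The two output laws must therefore be at total variation distance at least $1/3$. But the losses agree on $|u|\le r$. Coupled runs agree unless a packet arrives from outside this disc, which has probability at most $KTe^{-r^2\lambda}$. □

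## VI. Conclusion

For dense cells with kernel-bounded spatial variation, we determined how packet errors affect the number of rounds needed to learn the model of the whole cell. For regular spectra, the Paley–Wiener integral decides whether the exponential cost of weak links can be avoided at every fixed accuracy. When it can, good-channel users and signed weights achieve the optimal polynomial order in $\lambda$. In large cells, the optimal exponent is given by (13).

Some questions remain. The matching factor $L\Delta/\epsilon$ in (8) is proved for gradient packets, with smoothness required only of the global loss. For full packets, we determined only the dependence on the network. Small populations, in which the same users must be scheduled repeatedly, and joint power allocation under an energy budget are outside our model.

## Appendix A: Proof of Lemma 3

Both constructions concentrate the signal in a few *active* users. This device comes from [11]. Here the probability of being active depends on location.

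*Gradient packets.* We use the following result of [11, Sec. 4], taken in its noise-free case and rescaled. It builds on [10].

> There is a universal $c_0>0$ such that the following holds whenever $n=\lfloor c_0L\Delta/\epsilon\rfloor\ge1$. For every $Q$, there are a dimension $d$ and a random function $f$ on $\mathbb R^d$ satisfying Assumption 2. Any randomized method that submits $n$ batches of at most $Q$ points, and sees the gradients of each batch before choosing the next, submits an $\epsilon$-stationary point with probability at most $1/8$.

Consider a horizon $T$ and take this $f$ with $Q=T+1$. A user at $u$ is active with probability $g(u)^2/B^2\le1$, and then has loss $(B^2/g(u))f$. Otherwise its loss is zero. Thus $f_u=g(u)f$, the global loss is $f$, and $\mathbb E_u\|\nabla F\|^2\le B^2\|\nabla f\|^2$. All three assumptions hold.

Whatever location is scheduled, an active packet arrives with conditional probability at most $\|g\|_s^2/B^2$. The number $X$ of rounds with such an arrival therefore satisfies $\mathbb EX\le KT\|g\|_s^2/B^2$.

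A batch method can simulate the FL algorithm by drawing the activities and packet errors itself. It needs $\nabla f$ only when an active packet arrives. At each such round, and once at the end, it submits all models not yet submitted. This uses $X+1$ batches. Stopping after $n$ batches shows that the FL algorithm reaches stationarity with probability at most

$$\frac18+\mathbb P(X\ge n)\le\frac18+\frac{KT\|g\|_s^2}{nB^2}.$$

Success probability $2/3$ thus requires $T\ge nB^2/(2K\|g\|_s^2)$. We take $c=c_0/4$ and $C_0=\max\{2,1/c_0\}$.

*Full packets.* Let $\eta=\min\{1,\|g\|_s\}>0$ and $\tilde g=g+\eta$. Then $\|\tilde g\|_s\le2\|g\|_s$ and $|\tilde g|\le B/2$. Draw a coordinate $I$ uniformly from $\{1,\dots,d\}$, with basis vector $\mathbf e_I$. A user at $u$ has loss

$$F(w)=\tfrac L2\|w\|^2+\sqrt\epsilon\,\xi\,w_I.$$

With probability $4\tilde g(u)^2/B^2$, the user is active and $\xi=B^2/(4\tilde g(u))$. Otherwise $\xi=0$.

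We have $\mathbb E_u\xi=\tilde g(u)$ and $\mathbb E_u\xi^2\le B^2/4$. Hence

$$\nabla f(w)=Lw+\sqrt\epsilon(1+\eta)\mathbf e_I,\qquad\nabla f_u(w)-\nabla f(w)=\sqrt\epsilon\,(g(u)-1)\mathbf e_I.$$

This gives Assumption 3. It also gives $\|\nabla f_u\|\le(2+\max|g|)\Gamma\le B\Gamma/2$, and so Assumption 1 holds. The initial gap is at most $2\epsilon/L\le\Delta$.

Suppose that a fixed $w$ is stationary for $p\ge1$ values of $I$. Then $-Lw/\sqrt\epsilon$ is within distance one of $p$ orthogonal vectors of length $1+\eta$. The mean squared distance from any point to these vectors is at least $(1+\eta)^2(1-1/p)$. So $p\le p_0$, where $p_0$ depends only on $\eta$.

Couple the algorithm with a run in which every delivered packet contains $\frac L2\|w\|^2$. That run is independent of $I$, so it reaches stationarity with probability at most $(T+1)p_0/d$. This is at most $1/6$ for large $d$. The two runs agree unless an active packet arrives, which has probability at most $16KT\|g\|_s^2/B^2$. For success probability $2/3$, this quantity must be at least $1/2$. □

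## Appendix B: Proof of Theorem 2

By (7), we have $T^*=\Theta(A^2)$.

*(a) Upper bound.* Apply Lemma 4 to a minimizer for $\beta_k$, with $\tau=1/((k+1)\lambda)$. The resulting $\nu$ is supported where $s\ge1/e$ and has cost $O(\lambda^k)$. By (9), every $g\in\mathcal G_H$ satisfies $\nu(g)\ge1-H\beta_k-O(1/\lambda)$. A fixed multiple of $\nu$ is therefore admissible for large $\lambda$, and $A=O(\lambda^k)$.

*Lower bound.* For $k=0$, use $A\ge1$. For $k\ge1$, let $P$ be a minimizer for $\beta_{k-1}\ge1/H$, and set

$$a=\frac{\varphi-P(|\omega|^2)}{\beta_{k-1}^2},\qquad g(u)=\int\big(e^{i\langle\omega,u\rangle}-1\big)a(\omega)\,\sigma(d\omega).$$

The function $a$ is real and radial. By minimality, it is orthogonal in $L^2(\sigma)$ to $|\omega|^{2j}$ for $1\le j<k$. Hence

$$\bar g=\int(\varphi-1)a\,d\sigma=\int(\varphi-P)a\,d\sigma=1,\qquad|g|_\kappa\le1/\beta_{k-1}\le H.$$

By rotation invariance, $g(u)=\int(b_\omega(|u|^2)-1)a\,d\sigma$. The Taylor terms of $b_\omega$ of orders $1,\dots,k-1$ integrate to zero. So (10) gives $|g(u)|\le C|u|^{2k}$, and

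$$\|g\|_s\le C\max_{y\ge0}y^ke^{-\lambda y/2}=O(\lambda^{-k}).$$

*Existence of $k$.* We use the theorem of Carleman and M. Riesz [21]: polynomials are dense in $L^2$ of any finite measure on $\mathbb R$ whose even moments satisfy (11). Apply it to the symmetrized law of $|\omega|$ plus a unit atom at zero. Take even parts of polynomials approximating $\varphi$. Their values at zero tend to $\varphi(0)=1$, so adjusting their constant terms shows that $\beta_k\to0$.

*(b)* We use the classical construction of a bump by infinite convolution [20]. Let

$$\Lambda(t)=\max\{0,\ln(1/S(t))\}+2\ln(1+t),\qquad n_j=\lceil\Lambda(2^{j+1})\rceil.$$

Since $\Lambda$ is nondecreasing, (12) gives $\sum_jn_j2^{-j}<\infty$. For each $j\ge j_0$, take $n_j$ independent vectors uniform on the disc of radius $6\cdot2^{-j}$, and let $Y$ be the sum of all of them. For large $j_0$, we have $|Y|<(1-r)/2$.

Let $\chi$ be the characteristic function of $Y$. Recall that $|\varphi(\omega)|\le2/|\omega|$. For $2^j\le|\omega|<2^{j+1}$ and $j\ge j_0$, this gives

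$$|\chi(\omega)|\le3^{-n_j}\le e^{-\Lambda(|\omega|)}.$$

Thus $\int|\chi|^2/S\,d\omega<\infty$. By Fourier inversion, $Y$ has a density in $\mathcal H$.

Translate this density by a vector of length $(1+r)/2$ and rescale it to have cell average one. The result is a bounded function $g\in\mathcal H$ that vanishes on $|u|\le r$. For $H\ge H_0=\|g\|_\kappa$, we obtain $1/A\le\|g\|_s=O(e^{-r^2\lambda/2})$.

*(c)* By (a) and (b), it suffices to show that a regular spectrum violating (12) satisfies (11). This implication is classical [20], and we include a proof.

Let $n(t)$ be the right derivative of $\ln(1/S(e^x))$ at $x=\ln t$. It is nonnegative and nondecreasing for $t\ge t_0$, for some $t_0\ge1$. By Fubini's theorem, divergence in (12) gives $\int_{t_0}^\infty n(t)t^{-2}dt=\infty$. For $j\ge1$, let $t_j=\inf\{t\ge t_0:n(t)\ge j\}$. The last integral is at most $\sum_{j\ge0}1/t_j$, so this sum diverges.

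Put $y=t_{2j+3}$. For $t\ge y$, we have $S(t)\le S(y)(y/t)^{2j+3}$. Monotonicity of $S$ also gives $\pi y^2S(y)\le1$. Therefore

$$m_j\le y^{2j}+2\pi S(y)\,y^{2j+2}\le3y^{2j}.$$

Since $(t_j)$ is nondecreasing, $\sum_j1/t_{2j+3}=\infty$, and (11) follows. □

## Appendix C: Proof of Theorem 3

We rescale so that $\rho=1$ and $\lambda=R^2$. We first treat $\kappa(u)=e^{-|u|^2/(2\ell^2)}$ with $0<\ell<\infty$. Fix $\delta\in(0,1/2)$ with $(1+\delta)\gamma<1$. Constants below may depend on $\ell$ and $\delta$.

*Step 1: Expansion of the kernel.* We use the Hermite expansion of the Gaussian kernel [22, Sec. 4.3]. Let $\psi_n$, $n\in\mathbb N_0^2$, be the orthonormal Hermite functions on $\mathbb R^2$, and write $|n|=n_1+n_2$. They satisfy $|\psi_n|\le1$ and, for $\vartheta>0$, Mehler's formula [24]:

$$\sum_ne^{-2\vartheta|n|}\psi_n(x)\psi_n(y)=\frac{\exp\big(-\frac{\tanh\vartheta}4|x+y|^2-\frac{\coth\vartheta}4|x-y|^2\big)}{\pi(1-e^{-4\vartheta})}.$$

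Define

$$\Phi_n(u)=\sqrt{\pi(1-e^{-4\theta})}\;e^{-\theta|n|}\,e^{|u|^2/2}\,\psi_n\big(\sqrt{\coth\theta}\,u\big).$$

Taking $\vartheta=\theta$ and using $2\sinh^2\theta=\ell^2$ gives $\sum_n\Phi_n(u)\Phi_n(v)=\kappa(u-v)$. In particular, $\sum_n\Phi_n(u)^2=1$.

The functions $\sqrt s\,\Phi_n$ are orthogonal in $L^2(\mathbb R^2)$. Consequently $\mathcal H$ consists of the sums $h=\sum_na_n\Phi_n$ with square-summable coefficients, and

$$\|h\|_\kappa^2=\sum_na_n^2,\qquad\int_{\mathbb R^2}s\,h^2\,du=C_\theta\sum_ne^{-2\theta|n|}a_n^2, \tag{14}$$

for a constant $C_\theta>0$.

*Step 2: The degrees that matter at each distance.* For $z<2\theta$, Mehler's formula with $\vartheta=\theta-z/2$ gives

$$\sum_ne^{z|n|}\Phi_n(u)^2=C(z)\,e^{|u|^2E(z)},\qquad E(z)=1-\coth\theta\,\tanh(\theta-z/2).$$

The function $E$ is increasing, with $E(0)=0$ and $E'(0)=1/\sinh2\theta$. Put

$$N_+=\frac{(1+\delta)R^2}{\sinh2\theta},\qquad N_-=\frac{(1-2\delta)R^2}{\sinh2\theta}.$$

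Chernoff's bound, with a small positive and a small negative $z$ respectively, gives a constant $c'>0$ such that

$$\sum_{|n|>N_+}\Phi_n(u)^2\le Ce^{-c'R^2}\qquad\text{if }|u|\le R, \tag{15}$$

$$\sum_{|n|\le N_-}\Phi_n(u)^2\le Ce^{-c'R^2}\qquad\text{if }|u|^2\ge(1-\delta)R^2. \tag{16}$$

For a bounded measurable set $U$, let $h_U(u)=(2\pi\ell^2)^{-1}\int_U\kappa(u-v)\,dv$. Then $0\le h_U\le1$ and $\|h_U\|_\kappa^2\le\operatorname{area}(U)/(2\pi\ell^2)$. Its coefficients are $a_n=(2\pi\ell^2)^{-1}\int_U\Phi_n$.

*Step 3: Lower bound.* Let $U=\{v:(1-\delta)R^2\le|v|^2\le R^2\}$. Then $\bar h_U\to\delta$ and $\|h_U\|_\kappa=O(R)$. By (16) and the Cauchy–Schwarz inequality, $\sum_{|n|\le N_-}a_n^2=o(1)$.

The function $g_0=\sum_{|n|>N_-}a_n\Phi_n$ therefore differs from $h_U$ by $o(1)$, uniformly in $u$. It follows that $g=g_0/\bar g_0$ is bounded independently of $R$ and belongs to $\mathcal G_H$ for large $R$. Since $|\psi_n|\le1$,

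$$\|g\|_s^2\le O(R^2)\sum_{|n|>N_-}e^{-2\theta|n|}=O(R^4)\,e^{-(1-2\delta)\gamma R^2}.$$

As $B\to\infty$, Lemma 3 applies. It gives $\ln T_{\rm f}\ge(1-2\delta)\gamma R^2-o(R^2)$.

*Step 4: Upper bound.* Let $g\in\mathcal G_H$. On $\mathcal D$, write $g=b+h$ with $\|h\|_\kappa\le2H$ and a constant $|b|\le1+2H$. Let $U$ now be the disc of radius $R^2$ about the origin. On $\mathcal D$, we have $1-h_U\le e^{-(R^2-R)^2/(2\ell^2)}$.

Hence $\tilde g=h+b\,h_U\in\mathcal H$ has norm at most $\tilde H=e^{o(R^2)}$. For large $R$, it satisfies $|g-\tilde g|\le e^{-R^2}$ on $\mathcal D$. Since $|\tilde g|\le\tilde H$ everywhere,

$$\|\sqrt s\,\tilde g\|_{L^2(\mathbb R^2)}\le\sqrt\pi\,R\,\big(\|g\|_s+e^{-R^2}\big)+\sqrt\pi\,\tilde He^{-R^2/2}. \tag{17}$$

Split the expansion of $\tilde g$ at degree $N_+$. Use (14) for the low degrees and (15) for the high degrees. For every $u\in\mathcal D$, this gives

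$$|\tilde g(u)|\le Ce^{\theta N_+}\|\sqrt s\,\tilde g\|_{L^2(\mathbb R^2)}+C\tilde He^{-c'R^2/2}. \tag{18}$$

The left side is at least $1-o(1)$ at some point, because $\bar g=1$. Moreover, $\theta N_+=(1+\delta)\gamma R^2/2$ with $(1+\delta)\gamma<1$. Substituting (17) into (18) therefore yields

$$1-o(1)\le CR\,e^{\theta N_+}\|g\|_s,$$

uniformly over $\mathcal G_H$. Thus $\ln A^2\le(1+\delta)\gamma R^2+o(R^2)$, and Lemmas 1 and 2 give the same bound for $\ln T_{\rm g}$. The argument also applies with $2H$ in place of $H$, which covers returning a model. Letting $\delta\to0$ proves (13) for Gaussian kernels.

*Step 5: General kernels.* The Gaussian kernel of length $l$ has spectral density $S_l(t)\propto e^{-l^2t^2/2}$. By (2), $\|h\|_\kappa^2$ is a fixed multiple of $\int|\hat h|^2/S\,d\omega$.

If $0<l<\ell$, then $S\le CS_l$. So $\mathcal G_H$ is contained in the Gaussian class with bound $\sqrt C H$, and Step 4 applies with length $l$. If $\ell<l<\infty$, then $S_l\le CS$. So the profile of Step 3 for length $l$ has $|g|_\kappa=O(R)$, and the lower bound applies with length $l$.

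Now let $l\to\ell$ and use the continuity of $\gamma$. At the endpoints, the missing bounds are $A^2\le e^\lambda$ for $\ell=0$, and Lemma 3 with $g=1$ for $\ell=\infty$. □

## References

[1] P. Zheng, Y. Zhu, Y. Hu, Z. Zhang, and A. Schmeink, "Federated learning in heterogeneous networks with unreliable communication," *IEEE Trans. Wireless Commun.*, 2024.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[3] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith, "Federated optimization in heterogeneous networks," in *MLSys*, 2020.

[4] M. Chen, Z. Yang, W. Saad, C. Yin, H. V. Poor, and S. Cui, "A joint learning and communications framework for federated learning over wireless networks," *IEEE Trans. Wireless Commun.*, vol. 20, no. 1, 2021.

[5] M. Salehi and E. Hossain, "Federated learning in unreliable and resource-constrained cellular wireless networks," *IEEE Trans. Commun.*, vol. 69, no. 8, 2021.

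[6] A. Rodio and G. Neglia, "FedStale: Leveraging stale client updates in federated learning," arXiv:2405.04171, 2024.

[7] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," arXiv:2205.13648, 2022.

[8] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," arXiv:2609.04763, 2026.

[9] X. Jiang, A. Rodomanov, and S. U. Stich, "Non-convex federated optimization under cost-aware client selection," arXiv:2512.05327, 2025.

[10] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[11] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[12] G. Elfving, "Optimum allocation in linear regression theory," *Ann. Math. Statist.*, vol. 23, 1952.

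[13] P. G. Hoel and A. Levine, "Optimal spacing and weighting in polynomial prediction," *Ann. Math. Statist.*, vol. 35, 1964.

[14] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, vol. 22, 1994.

[15] T. B. Armstrong and M. Kolesár, "Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness," *Econometrica*, vol. 89, 2021.

[16] W. Mou, P. Ding, M. J. Wainwright, and P. L. Bartlett, "Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency," arXiv:2301.06240, 2023.

[17] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, vol. 19, 2019.

[18] D. Batenkov, L. Demanet, and H. N. Mhaskar, "Stable soft extrapolation of entire functions," *Inverse Problems*, vol. 35, 2019.

[19] H. Dym and H. P. McKean, *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press, 1976.

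[20] P. Koosis, *The Logarithmic Integral I*. Cambridge University Press, 1988.

[21] N. I. Akhiezer, *The Classical Moment Problem*. Oliver & Boyd, 1965.

[22] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[23] S. Mandelbrojt, "Sur les fonctions indéfiniment dérivables," *Acta Math.*, vol. 72, 1940.

[24] F. W. J. Olver *et al.*, Eds., *NIST Handbook of Mathematical Functions*, Chs. 10 and 18. Cambridge University Press, 2010.
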